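# When the Benefit of Masking Grows with Model Size: Sharp Capacity Thresholds for Masked-Input Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked-input regularization (MIR) supplements the usual pretraining loss with a loss on randomly masked inputs. Xu et al. (2026) use a context-specific noise model to argue that its gain over clean training is positive and grows with model capacity. Their positivity theorem is asymptotic in capacity. Their monotonicity theorem concerns a surrogate objective with squared loss, an isotropic Gram matrix, and no sampling error. We analyze the full MIR objective with squared and logistic loss, non-isotropic Gram matrices, and finite samples. Let $\rho\le1$ be the weight decay on the generalizable component. For squared loss, the gain increases beyond a capacity of order $\rho^{-2/3}$ and is positive beyond order $\rho^{-1}$. For logistic loss, the gain is positive beyond order $\rho^{-1}\log(e/\rho)$, and in that range the sign of one explicit constant determines whether it rises or falls. All three orders are optimal. The constant is positive under both weak and strong weight decay. It is positive for every data distribution and weight decay exactly when the masking scheme satisfies a balance equation.

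## 1 Introduction

A language model trained for many epochs on a fixed corpus can lower its training loss by memorizing (Muennighoff et al., 2023). Strong weight decay limits the damage (Kim et al., 2026). Xu et al. (2026) found that MIR gives a further improvement, which is larger for larger models.

They explain this with a model in which each example has a context-specific component that can be memorized and a generalizable component that predicts the label. Their Theorems C.4 and C.6 show that, as capacity tends to infinity, clean training discards the generalizable component, while MIR retains it and wins under an alignment condition. Their Theorem C.8 shows that the gain grows with capacity after four simplifications: only one masking pattern is kept, the loss is squared, the Gram matrix is $mI$, and the sample moments equal the population moments.

Two questions remain. At what capacity does MIR begin to help? Does the gain grow with capacity when all masking patterns are kept?

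**Finding 1: MIR helps beyond an explicit capacity.** We prove a finite-sample guarantee for both losses and every weight decay. It holds simultaneously for all Gram matrices, including those chosen after seeing the data.

**Finding 2: The gain grows beyond a threshold, and logistic loss needs a further condition.** For squared loss, every feature added beyond the threshold raises the expected gain. For logistic loss, we compute the derivative of the gain to leading order. Its sign is that of a population constant $\Lambda$, which can be negative.

**Contributions.** (i) We remove all four simplifications from the monotonicity theorem and make the positivity theorem quantitative. (ii) We show that the resulting thresholds have optimal order in the weight decay. (iii) We characterize the masking schemes for which $\Lambda$ is always positive. Our counterexamples are consistent with the formal theorems of Xu et al. They show that the informal claim needs conditions.

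## 2 Setup: Clean and Masked Training under Context-Specific Noise

The two definitions below are those of Xu et al. (2026), rewritten in terms of margins.

**Definition 2.1 (Context-Specific Noise Model).** There are $n$ examples $(C_i,S_i,Y_i)$. The pairs $(S_i,Y_i)\in\mathbb R^d\times\{\pm1\}$ are i.i.d. with $\|S_i\|\le1$. Put
$$X_i=Y_iS_i,\qquad \mu=\mathbb EX\ne0,\qquad \Sigma=\mathbb EXX^\top.$$
The model maps $C_i$ to a feature vector $\phi_i$ and outputs $\phi_i^\top w+b^\top S_i$. The Gram matrix $G=(\phi_i^\top\phi_j)_{ij}$ is positive definite, and $\lambda_{\min}(G)$ measures capacity. The loss of a margin $z$ is $g(z)=\frac12(1-z)^2$ or $g(z)=\log(1+e^{-z})$. Context features vanish on validation data, so the validation risk is $R(b)=\mathbb E\,g(b^\top X)$.

**Definition 2.2 (Objectives and Gain).** Given a random ratio $r$, masking hides each component independently with probability $r$. The masked loss has weight $\lambda$. Let
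$$\alpha=1+\lambda\mathbb E(1-r)^2,\qquad \beta=\lambda\mathbb E[r(1-r)]>0.$$
With $u_i=Y_i\phi_i^\top w$ and $z_i=b^\top X_i$, the full MIR objective is, up to a constant,
$$J=\frac1n\sum_{i=1}^n\big[\alpha g(u_i+z_i)+\beta g(u_i)+\beta g(z_i)\big]+\frac{\rho_w}{2n}\|w\|^2+\frac\rho2\|b\|^2,$$
where $\rho_w,\rho>0$. The clean objective replaces $(\alpha,\beta)$ by $(1,0)$. Let $b_{\rm M}$ and $b_{\rm c}$ be the $b$-coordinates of the two minimizers. The *gain* is
$$\Delta(G)=R(b_{\rm c})-R(b_{\rm M}).$$

A bound $\|S\|\le B$ reduces to this setting on replacing $\rho$ by $\rho/B^2$. We write $\sigma(t)=1/(1+e^{-t})$ and
$$\delta=\alpha+\beta,\qquad \eta=\beta+\alpha\beta/\delta,\qquad \nu=\rho/\beta,\qquad \chi=1+1/\rho.$$
The population version of the infinite-capacity MIR objective is
$$F(b)=R(b)+\frac\nu2\|b\|^2+\begin{cases}\frac{\alpha}{2\delta}\,b^\top\Sigma b&\text{(squared loss)},\\ 0&\text{(logistic loss)}.\end{cases}$$
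Its minimizer is $b_*$. Hats denote empirical versions. Constants $C$ depend only on $\alpha,\beta$ unless stated otherwise.

The monotonicity results use the following assumption.

**Assumption 2.3 (Contexts Are Noise).** For each model under comparison, the signed Gram matrix $K=(Y_iY_j\phi_i^\top\phi_j)_{ij}$ has the form $DGD$ with $G$ deterministic. Here $D=\operatorname{diag}(\xi)$ is common to all models, and $\xi$ is uniform on $\{\pm1\}^n$ and independent of $X_1,\dots,X_n$.

The assumption holds in each of the following cases.

- The matrix $G$ is deterministic and diagonal, and the data law is arbitrary. This includes $G=mI$.
- The features are deterministic and $(S,Y)$ has the same law as $(-S,-Y)$. Take $\xi=Y$.
- The $\phi_i$ are independent symmetric random vectors, independent of the sample, and the data law is arbitrary. Condition on the $\phi_i$ up to sign, and let $G$ be their Gram matrix before the signs are applied.

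## 3 Capacity Thresholds in the Data-Constrained Regime

**Theorem (Informal).** *With enough samples, independently of the dimension, the gain of the full MIR objective has the following capacity thresholds. Their orders cannot be improved as $\rho\to0$.*

| Loss | Gain is positive beyond | Gain is monotone beyond | Direction |
|---|---|---|---|
| Squared | $\rho_w\chi$ | $\rho_w\chi^{2/3}$ | Increasing |
| Logistic | $\rho_w\chi\log(e\chi)$ | $\rho_w\chi\log(e\chi)$ | Sign of $\Lambda$, if $\Lambda\neq0$ |

The formal statements follow, and Appendix A proves them in the same order.

### 3.1 When Masking Helps

Let $p=\rho_w/\lambda_{\min}(G)$. Put $L=1$ for squared loss and $L=\max\{1,\log(1/p)\}$ for logistic loss.

**Theorem 3.1 (Positive Gain at Finite Capacity).** *For either loss, $\Gamma:=R(0)-F(b_*)\ge\|\mu\|^2/(8(2+\nu))$. For $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, simultaneously for all $G\succ0$,*
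$$R(b_{\rm c})\ge R(0)-\frac{C\|\mu\|pL}{\rho},\qquad R(b_{\rm M})\le R(0)-\Gamma+\frac{C\chi}{\rho}\Big(\frac{\log(2/\varepsilon)}n+p^2L^2\Big).$$
*If $n\ge C\chi^2\log(2/\varepsilon)/\|\mu\|^2$, then on this event $\Delta(G)\ge\Gamma/2$ whenever $pL\le\|\mu\|/(C\chi)$.*

Assumption 2.3 is not needed here. The bound on clean training is deterministic and, apart from $L$, depends on the weight decays only through $\rho_w/\rho$. MIR therefore also beats a baseline that rescales both weight decays by a common factor. The factor may be any positive number for squared loss, and any number at least $p$ for logistic loss.

### 3.2 Squared Loss: Every Added Feature Raises the Expected Gain

For a nonzero $Q\succeq0$, define the effective rank $\operatorname{erk}Q=(\operatorname{tr}Q)^2/\|Q\|_F^2$.

**Theorem 3.2 (Monotonicity in the Gram Matrix).** *Use squared loss and Assumption 2.3, and set $m_{\rm sq}=(7\delta/\beta)\rho_w\chi^{2/3}$. Let $G'\succeq G\succeq m_{\rm sq}I$ with $G'\ne G$, and put $Q=\rho_w(G^{-1}-G'^{-1})$.*

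*(a) If $n\ge C\chi^6/\|\mu\|^4$, then*
$$\mathbb E\Delta(G')-\mathbb E\Delta(G)\ge\frac{\beta\|\mu\|^2}{2\delta(\rho+\beta)}\cdot\frac{\operatorname{tr}Q}{n}>0.$$

*(b) We have $\Delta(G')>\Delta(G)$ with probability at least $1-C\chi^3/(\|\mu\|^2\sqrt{\operatorname{erk}Q})$.*

*(c) For any $G_0\succeq I$, the function $m\mapsto\Delta(mG_0)$ is strictly increasing on $[m_{\rm sq},\infty)$ with probability at least $1-C\chi^3/\big(\|\mu\|^2\sqrt{\operatorname{erk}G_0^{-1}}\big)$. If $G_0=I$, it is strictly increasing there for every sample with $\widehat\mu=\mu$ and $\widehat\Sigma=\Sigma$.*

Part (a) does not restrict condition numbers. It covers the rank-one increment caused by adding a single feature. In part (c), $\operatorname{erk}G_0^{-1}\ge n/\kappa$ if $G_0$ has condition number $\kappa$.

### 3.3 Logistic Loss: A Capacity Law

Put $s(z)=\alpha/(\alpha+\beta e^z)$ and $v=\mathbb E[X\,s(b_*^\top X)]$, and define
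$$\Lambda=\tfrac12\|\mu\|^2-\nu^2\,b_*^\top\big(\nu I+\nabla^2R(b_*)\big)^{-1}v.$$
The first term is the rate at which added capacity harms clean training. The subtracted term is the corresponding rate for MIR. The context features enter through their hard margin:
$$\vartheta(G)=\frac{\rho_w}n\min\{\|w\|^2:Y_i\phi_i^\top w\ge1\text{ for all }i\},\qquad \tau(G)=\vartheta(G)\log\frac1{\vartheta(G)}.$$
Let $\Delta_\infty=R(0)-R(\arg\min\widehat F)$ be the limiting gain identified by Xu et al.

**Theorem 3.3 (Logistic Capacity Law).** *For every $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\kappa,\alpha,\beta)$ with the following property. Use logistic loss and Assumption 2.3. Suppose that $n\ge C\chi^2$, $\lambda_{\min}(G_0)=1$ and $\lambda_{\max}(G_0)\le\kappa$. Then with probability at least $1-\varepsilon$, for all $m\ge m_{\log}:=C\rho_w\chi\log(e\chi)$,*
$$\left|\frac{\rho\,m}{\tau(mG_0)}\frac{d\Delta(mG_0)}{dm}-\Lambda\right|\le\varepsilon,\qquad \left|\frac{\rho\,(\Delta_\infty-\Delta(mG_0))}{\tau(mG_0)}-\Lambda\right|\le\varepsilon.\tag{1}$$
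*In particular:*

*(a) If $\varepsilon<|\Lambda|$, then on this event the gain is strictly increasing on $[m_{\log},\infty)$ when $\Lambda>0$, and strictly decreasing there when $\Lambda<0$.*

*(b) Let $0<\zeta\le1$ and $\varepsilon\le\Lambda\zeta/8$. If $G\succeq m_{\log}I$ and $G'\succeq(1+\zeta)G$ both have condition number at most $\kappa$, then $\Delta(G')>\Delta(G)$ with probability at least $1-2\varepsilon$.*

Thus for $\Lambda\ne0$ the gain approaches its limit at the exact rate $(\log m)/m$. The next result describes the sign of $\Lambda$.

**Theorem 3.4 (Direction of the Logistic Gain).**

*(a) We have $\Lambda\ge\beta\|\mu\|^2/(4\delta)$ if $\rho\le\beta\|\mu\|^4/24$, or if $\rho\ge\delta/4$, or if $\alpha=\beta$.*

*(b) Whenever $\alpha\ne\beta$, there are a four-point law of $X$ in the unit disc and a weight decay $\rho$ for which $\Lambda<0$.*

The balance equation $\alpha=\beta$ holds, for example, when $r=3/4$ and $\lambda=8$. The experimental choice of Xu et al., $r\sim{\rm Unif}(0,1/2)$ and $\lambda=0.4$, gives $(\alpha,\beta)=(37/30,1/15)$. For that scheme there are data on which the gain decreases at all large capacities, even with $G=mI$.

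### 3.4 The Thresholds Are Sharp

**Theorem 3.5 (Matching Lower Bounds).** *Let $d=1$, $\mathbb P(X=1)=3/4$, $\mathbb P(X=-1)=1/4$ and $G=mI$. Suppose the sample has exactly these frequencies. The following hold for all sufficiently small $\rho$.*

*(a) For squared loss and fixed $\theta>\delta/\alpha$, the gain is negative at $m=\rho_w/(\theta\rho)$.*

*(b) For squared loss and fixed $\theta>\eta(\delta/(\alpha\beta))^{2/3}$, the gain has negative derivative at $m=\rho_w/(\theta\rho^{2/3})$.*

*(c) For logistic loss there are $m_1<m_2$, both of order $\rho_w\rho^{-1}\log(1/\rho)$, with $\Delta(m_1I)>0\ge\Delta(m_2I)$.*

For fixed $\rho$ and $m$, the gain and its derivative are continuous in the sample frequency. The values above are therefore also the limits for i.i.d. samples as $n\to\infty$, so more data cannot lower the thresholds.

## 4 Related Work

**Masking under repeated data.** The closest work is Xu et al. (2026). We take from it the model, the limiting objectives, the elimination of $w$, the squared-loss normal equations, and the comparison with a constant-margin solution. We know of no later strengthening of its theorems. Chen et al. (2026) and Lovelace et al. (2026) study corruption and denoising objectives empirically. Shin and Kim (2026) derive the shrinkage caused by token replacement on a Markov source and measure its costs and benefits.

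**Dropout and augmentation.** Wager et al. (2013) and Helmbold and Long (2015) describe the regularizer that dropout induces in linear models. Lin et al. (2024) bound the risk of linear models under masking, and Morisset et al. (2026) give deterministic equivalents for augmented random-feature regression. Shen et al. (2022) and Oh and Yun (2024) prove that augmentation can turn noise memorization into feature learning. Our question requires control of the *increments* of a difference of two risks, which can be much smaller than the sampling error in either risk.

**Hard-margin limits.** Weakly regularized logistic regression is known to approach the maximum-margin solution (Rosset et al., 2003). We need convergence of the dual weights uniformly in $n$, and for this we show that they do not concentrate on few examples. Montanari et al. (2023) prove a related spreading property for random designs. Our proof approximates the optimizer by finitely many Lipschitz iterations, a device familiar from Bayati and Montanari (2012).

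## 5 Discussion

In the context-specific noise model, weight decay sets the capacity beyond which masking is guaranteed to help and its benefit becomes monotone. Below these thresholds the full objective can behave differently from the surrogate of Xu et al., whose gain increases at every capacity.

Several limitations remain. We keep the linear score, binary labels and vanishing validation features of the original model, so the results are not statements about transformers. Optimality is claimed for the dependence of the capacity thresholds on $\rho_w$ and $\rho$, and not for the sample sizes. The constant in Theorem 3.3 is not explicit and depends on the condition number. Whether single added features raise the expected logistic gain when $\Lambda>0$ is open.

## Appendix A: Proofs of the Capacity Thresholds

We use three standard tools (Ledoux and Talagrand, 1991; Boucheron et al., 2013).

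- **Symmetrization and contraction.** Let $\operatorname{Rad}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}|n^{-1}\sum_i\epsilon_ih(X_i)|$, with independent fair signs $\epsilon_i$. The expected uniform deviation of empirical means over $\mathcal H$ is at most $2\operatorname{Rad}(\mathcal H)$. If $\psi$ is $N$-Lipschitz and $\psi(0)=0$, then $\operatorname{Rad}(\psi\circ\mathcal H)\le2N\operatorname{Rad}(\mathcal H)$.
- **Bounded differences.** If changing one of $n$ independent inputs changes a function by at most $c$, then it exceeds its mean by $t$ with probability at most $e^{-2t^2/(nc^2)}$.
- **Gaussian concentration.** An $N$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2N^2)}$.

Let $\mathbf X$ have rows $X_i^\top$, and let $P=\rho_wK^{-1}$, so that $\|P\|=p$. The shortest $w$ with margins $u$ satisfies $\rho_w\|w\|^2=u^\top Pu$. We therefore regard $J$ as a function of $(u,b)$. The function $\Psi(b)=\min_uJ(u,b)$ is $\rho$-strongly convex. In formulas that cover both objectives, clean training corresponds to $(\alpha,\beta,\delta,\eta)=(1,0,1,0)$.

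For squared loss the minimizing $u$ is $(\delta I+P)^{-1}(\delta\mathbf1-\alpha\mathbf Xb)$, which gives
$$\nabla\Psi(b)=(\rho I+\eta\widehat\Sigma)b-\beta\widehat\mu+\frac\alpha n\mathbf X^\top P(\delta I+P)^{-1}\Big(\frac\alpha\delta\mathbf Xb-\mathbf1\Big).\tag{2}$$
For logistic loss, put $a=Pu$ at the minimizing $u$. Then
$$a_i=\alpha\sigma(-u_i-z_i)+\beta\sigma(-u_i),\qquad \nabla\Psi(b)=\rho b+\beta\nabla\widehat R(b)-\frac\alpha n\sum_i\sigma(-u_i-z_i)X_i.\tag{3}$$

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *For every sample and every $G\succ0$:*

*(i) $\|b_{\rm c}\|,\|b_{\rm M}\|\le C\rho^{-1/2}$.*

*(ii) For logistic loss, either objective and every $b$, we have $\|a\|\le C\sqrt n\,p(L+\|b\|)$.*

*(iii) $\|b_{\rm c}\|\le CpL/\rho$ and $\|\nabla\widehat F(b_{\rm M})\|\le Cp(L+\rho^{-1/2})$.*

*Proof.* At a minimizer, $\rho\|b\|^2/2\le J(0,0)\le\alpha+2\beta$. This proves (i).

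For (ii), compare the minimizing $u$ with $(L+\|b\|)\mathbf1$. Since $g(L)\le e^{-L}\le p$,
$$u^\top Pu\le2n\delta p+np(L+\|b\|)^2.$$
Now use $\|a\|^2\le p\,u^\top Pu$.

For (iii), the last term of $\nabla\Psi(b)$ has norm at most $p(1+\|b\|)$ in (2) and at most $\|a\|/\sqrt n$ in (3). Both are at most $Cp(L+\|b\|)$. For clean training, strong convexity gives $\|b_{\rm c}\|\le\|\nabla\Psi(0)\|/\rho\le CpL/\rho$. For MIR, the remaining terms of $\nabla\Psi$ sum to $\beta\nabla\widehat F$. The claim follows from $\nabla\Psi(b_{\rm M})=0$ and (i). ∎

**Lemma A.2.** *For each $r_0>0$, with probability at least $1-\varepsilon$,*
$$\sup_{\|b\|\le r_0}\|\nabla\widehat F(b)-\nabla F(b)\|\le C(1+r_0)\sqrt{\log(2/\varepsilon)/n}.$$

*Proof.* Changing one example changes the supremum by at most $4(1+r_0)/n$. It therefore suffices to bound its mean by $C(1+r_0)/\sqrt n$.

For squared loss the difference is $(\eta/\beta)(\widehat\Sigma-\Sigma)b-(\widehat\mu-\mu)$. Both $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2$ and $\mathbb E\|\widehat\mu-\mu\|^2$ are at most $1/n$.

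For logistic loss we need the uniform deviation of the products $(y^\top X)\sigma(-b^\top X)$ over $\|y\|\le1$ and $\|b\|\le r_0$. The two factors lie in $[-1,1]$, and their classes have Rademacher complexities at most $1/\sqrt n$ and $C(1+r_0)/\sqrt n$. Write $4h_1h_2=(h_1+h_2)^2-(h_1-h_2)^2$ and apply contraction to the square on $[-2,2]$. ∎

*Proof of the theorem.* The function $F$ is $(2+\nu)$-smooth, $F(0)=R(0)$, and $\|\nabla F(0)\|\ge\|\mu\|/2$. One gradient step from $0$ gives the bound on $\Gamma$.

Convexity gives $R(b_{\rm c})\ge R(0)-\|\mu\|\|b_{\rm c}\|$. Lemma A.1(iii) then gives the bound on clean training.

Apply Lemma A.2 with $r_0=C\rho^{-1/2}$. Its event does not involve $G$. On that event, for all $G$,
$$\|\nabla F(b_{\rm M})\|\le C\sqrt\chi\Big(\sqrt{\log(2/\varepsilon)/n}+pL\Big).\tag{4}$$
Since $R\le F$ and $F$ is $\nu$-strongly convex,
$$R(b_{\rm M})\le F(b_*)+\|\nabla F(b_{\rm M})\|^2/(2\nu).\tag{5}$$
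This gives the bound on MIR. Finally, $\Gamma\ge\|\mu\|^2/(C\rho\chi)$, because $\rho\chi=1+\rho$. Under the stated conditions, with a large enough constant, each of the three error terms is at most $\Gamma/6$. ∎

### A.2 Proof of Theorem 3.2

**Step 1: Weighted moments.** For a deterministic symmetric $n\times n$ matrix $M$, define
$$t[M]=\frac{\operatorname{tr}M}n,\qquad \mu[M]=\frac{\mathbf X^\top DMD\mathbf1}n,\qquad \Sigma[M]=\frac{\mathbf X^\top DMD\mathbf X}n.$$
The last two have means $t[M]\mu$ and $t[M]\Sigma$. Put
$$e(M)=\|\mu[M]-t[M]\mu\|+\|\Sigma[M]-t[M]\Sigma\|_F.$$
The terms in
$$n(\mu[M]-t[M]\mu)=\sum_iM_{ii}(X_i-\mu)+\sum_{i<j}M_{ij}\xi_i\xi_j(X_i+X_j)$$
are orthogonal in $L^2$, so the sum has second moment at most $2\|M\|_F^2$. The same calculation applies to $\Sigma[M]$. Hence
$$\big(\mathbb E\,e(M)^2\big)^{1/2}\le3\|M\|_F/n.\tag{6}$$

**Step 2: The derivative.** Move $P^\circ$ from $\rho_wG^{-1}$ to $\rho_wG'^{-1}$ in unit time, with velocity $-Q$. Along this path $P=DP^\circ D$. For either objective, put
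$$T=P^\circ(\delta I+P^\circ)^{-1},\qquad W=\delta(\delta I+P^\circ)^{-1}Q(\delta I+P^\circ)^{-1}.$$
Then $\dot T=-W$, $0\preceq T\preceq I$, $\operatorname{tr}W\le\operatorname{tr}Q$ and $\|W\|_F\le\|Q\|_F$.

By (2) the minimizer is $b=A^{-1}c$, where
$$A=\rho I+\eta\Sigma[I]+\frac{\alpha^2}\delta\Sigma[T],\qquad c=\beta\mu[I]+\alpha\mu[T].$$
Differentiating along the path gives
$$\dot R=\alpha\,y^\top f,\qquad y=A^{-1}(\mu-\Sigma b),\qquad f=\mu[W]-\frac\alpha\delta\Sigma[W]b.$$

Define $\bar A,\bar c,\bar b,\bar y,\bar f$ by replacing every $\mu[\cdot]$ and $\Sigma[\cdot]$ with its mean. Let $\lambda_j\in[0,1]$ be the eigenvalues of $\Sigma$, and let $\mu_j$ be the coordinates of $\mu$ in an eigenbasis. Put $x_j=\lambda_j/\rho$, $t=t[T]$ and $d_j=1+(\eta+\alpha^2t/\delta)x_j$. Then $\bar b_j=(\beta+\alpha t)\mu_j/(\rho d_j)$, and
$$(\mu-\Sigma\bar b)_j=\mu_j\frac{1+(\alpha\beta/\delta)(1-t)x_j}{d_j},\qquad \bar f_j=t[W]\,\mu_j\frac{1+\beta x_j}{d_j}.\tag{7}$$
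Both fractions lie in $[0,1]$. Thus $\|\bar y\|\le1/\rho$, and
$$\alpha\bar y^\top\bar f=\frac{\alpha t[W]}\rho\sum_j\mu_j^2\,\frac{(1+\beta x_j)\big(1+(\alpha\beta/\delta)(1-t)x_j\big)}{d_j^3}.\tag{8}$$

**Step 3: Comparing the objectives.** In this step $\alpha,\beta,\delta$ have their MIR values. Put
$$c_0=\frac\beta{7\delta},\qquad Z=\frac{t[Q]}\rho\sum_j\frac{\mu_j^2}{1+\beta x_j}.$$
Along the path, $\|P^\circ\|\le c_0\chi^{-2/3}$.

For MIR we have $\alpha t[W]\le(\alpha/\delta)t[Q]$, and the fraction inside the sum in (8) is at most $1/d_j\le1/(1+\beta x_j)$. So (8) is at most $(1-7c_0)Z$.

For clean training we have $t[W]\ge(1-2c_0)t[Q]$, and that fraction equals $(1+tx_j)^{-3}$. Since $t\le c_0\chi^{-2/3}$ and $x_j\le\chi$,
$$(1+tx_j)^3=1+x_j(3t+3t^2x_j+t^3x_j^2)\le1+7c_0x_j\le1+\beta x_j.$$
So (8) is at least $(1-2c_0)Z$. The barred version of $\dot\Delta$ is therefore at least
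$$5c_0Z\ge\frac{5\beta\|\mu\|^2}{7\delta(\rho+\beta)}\,t[Q].\tag{9}$$

**Step 4: Sampling error.** Return to either objective, and let $e_0=e(I)+e(T)$. We have
$$b-\bar b=\bar A^{-1}\big(c-\bar c-(A-\bar A)b\big),\qquad y-\bar y=A^{-1}\big(\Sigma(\bar b-b)-(A-\bar A)\bar y\big).$$
Since $A,\bar A\succeq\rho I$ and $\|b\|\le C\sqrt\chi$, it follows that
$$\|b-\bar b\|+\rho\|y-\bar y\|\le C\chi^{3/2}e_0.$$
The vector $f_0=\mu[W]-\frac\alpha\delta\Sigma[W]\bar b-\bar f$ has mean zero, and
$$y^\top f-\bar y^\top\bar f=\bar y^\top f_0+\Big[(y-\bar y)^\top f-\frac\alpha\delta\bar y^\top\Sigma[W](b-\bar b)\Big].$$

The bracket has absolute value at most $C\chi^2\rho^{-1}e_0\,(t[W]+e(W))$. By (6), Cauchy–Schwarz and $\|Q\|_F\le\operatorname{tr}Q$, the mean of this bound is at most
$$\frac{C\chi^2\,t[Q]}{\rho\sqrt n}.\tag{10}$$
Also $|\bar y^\top f_0|\le C\chi e(W)/\rho$, because $\|\bar b\|\le\delta/\rho$. Since $\operatorname{erk}Q\le n$,
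$$\mathbb E|y^\top f-\bar y^\top\bar f|\le\frac{C\chi^2\,t[Q]}{\rho\sqrt{\operatorname{erk}Q}}.\tag{11}$$

**Step 5: Conclusion.** The right side of (9) is at least $\|\mu\|^2t[Q]/(C\rho\chi)$. Integrating (9) and (10) along the path proves (a). Integrating (9) and (11) and applying Markov's inequality proves (b).

For (c), take $Q=G_0^{-1}$ and $P^\circ=qQ$, where $q=\rho_w/m\le c_0\chi^{-2/3}\le1/7$. Expand $T$ and $W$ in powers of $q$. Since $e$ is a seminorm,
$$\sup_qe(T)\le\sum_{k\ge1}7^{-k}e(Q^k),\qquad \sup_qe(W)\le\sum_{k\ge1}k\,7^{1-k}e(Q^k).$$
We have $\|Q^k\|_F\le\|Q\|_F\le\sqrt n$. By (6), the bound (11) therefore holds with $\sup_q$ inside the expectation. Markov's inequality shows that $\dot\Delta>0$ for all $q$ with the stated probability.

If $G_0=I$ and the sample moments are exact, then $e(I)=e(T)=e(W)=0$, and (9) applies directly. ∎

### A.3 Proof of Theorem 3.3

In this subsection constants may also depend on $\kappa$. Let $K_0=DG_0D$, so that $P=pK_0^{-1}$ with $p=\rho_w/m$. Let $u^*$ minimize $u^\top K_0^{-1}u$ subject to $u\ge\mathbf1$, and put $a^*=K_0^{-1}u^*$. The optimality conditions are
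$$a^*\ge0,\qquad a_i^*(u_i^*-1)=0.$$

Define $\omega$ by $n\omega=\mathbf1^\top a^*=u^{*\top}K_0^{-1}u^*$. Since $\mathbf1$ is feasible and $\|u^*\|^2\ge n$,
$$1/\kappa\le\omega\le1,\qquad \|a^*\|^2\le n\omega,\qquad \|u^*\|^2\le\kappa n,\qquad \vartheta(mG_0)=\omega p.$$
The vector $a^*$ depends only on $G_0$ and $\xi$.

**Lemma A.3 (Hard-Margin Weights Are Spread Out).** *Let $e_M=\|(a^*-M\mathbf1)_+\|/\sqrt n$. Then $\mathbb Ee_M^2\to0$ as $M\to\infty$, uniformly over $n$ and $I\preceq G_0\preceq\kappa I$.*

*Proof.* Write $\xi=\operatorname{sign}(\gamma)$ with $\gamma\sim N(0,I_n)$. Call a family of random vectors $V$, indexed by $(n,G_0)$, *regular* if the following holds. For each $\epsilon>0$ there is $N$ such that every member satisfies $\mathbb E\|V-f(\gamma)\|^2\le\epsilon n$ for some odd $N$-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$.

Each $f_i(\gamma)$ has mean zero by oddness. Gaussian concentration then bounds its tails uniformly. Hence every regular family satisfies
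$$\frac1n\mathbb E\sum_i(|V_i|-M)_+^2\to0\quad\text{uniformly as }M\to\infty.\tag{12}$$

Regularity is preserved by deterministic matrices of norm at most $1$, and by uniform limits in the norm $(\mathbb E\|\cdot\|^2/n)^{1/2}$. We claim that it is also preserved by
$$\Pi(V)_i=\xi_i\max\{\xi_iV_i,1\},$$
the Euclidean projection onto $\{V:\xi_iV_i\ge1\text{ for all }i\}$.

Let $f$ approximate $V$. Clip its coordinates to $[-M,M]$, with $M\ge1$, to obtain $f^M$. Let $\psi(t)$ be $t/\zeta$ clipped to $[-1,1]$, and set
$$\tilde f_i(\gamma)=\psi(\gamma_i)\max\{\psi(\gamma_i)f_i^M(\gamma),1\}.$$
This map is odd and $(2M+1)(N+1/\zeta)$-Lipschitz. Its $i$th coordinate equals $\Pi(f^M(\gamma))_i$ unless $|\gamma_i|<\zeta$, and both are bounded by $M$. Since $\Pi$ is nonexpansive, choosing $f$, then $M$, then $\zeta$ makes $\mathbb E\|\Pi(V)-\tilde f(\gamma)\|^2/n$ uniformly as small as desired. This proves the claim.

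The vector $V^*=Du^*$ minimizes $V^\top G_0^{-1}V$ over the range of $\Pi$. It is therefore the fixed point of $V\mapsto\Pi((I-G_0^{-1})V)$, which contracts distances by the factor $1-1/\kappa$. The $j$th iterate from $0$ is regular and lies within $(1-1/\kappa)^j\sqrt{\kappa n}$ of $V^*$. So $V^*$ and $G_0^{-1}V^*$ are regular. Since $a_i^*=|(G_0^{-1}V^*)_i|$, (12) completes the proof. ∎

**Step 1: Reduction to sequences.** Suppose that no constant $C$ makes (1) hold. Then for each integer $k$ there is an instance with $n\ge k\chi^2$ in which, with probability greater than $\varepsilon$, (1) fails at some $m\ge k\rho_w\chi\log(e\chi)$. Only $\varepsilon,\kappa,\alpha,\beta$ are fixed along this sequence. Pass to a subsequence on which either $\rho\to0$ or $\rho$ is bounded away from zero. We show that the failure probability tends to zero.

All symbols $o$, $o_P$ and $O_P$ below refer to $k\to\infty$ and are uniform over this range of $m$. For large $k$ we have $L=\log(1/p)$, and
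$$L\to\infty,\qquad \chi pL\le\frac{2+\log k}k\to0,\qquad \tau=(1+o(1))\,\omega pL.$$

**Step 2: The derivative.** Consider either objective, and let a dot denote $m\,d/dm$, so that $\dot P=-P$. The Hessian of $J$ is positive definite, so the minimizer is differentiable in $m$. Put
$$H_1=\operatorname{diag}\sigma'(u_i+z_i),\qquad H=\alpha H_1+\beta\operatorname{diag}\sigma'(u_i).$$
Differentiating the optimality conditions from (3) gives
$$(H+P)\dot u+\alpha H_1\mathbf X\dot b=a,\qquad \big(\rho I+\beta\nabla^2\widehat R(b)\big)\dot b+\frac\alpha n\mathbf X^\top H_1(\dot u+\mathbf X\dot b)=0.$$
Let $h=H(H+P)^{-1}a$ and $s_i=\alpha(H_1)_{ii}/H_{ii}\in[0,1]$. Eliminating $\dot u$ yields
$$\dot R=-\nabla R(b)^\top A^{-1}f,\qquad f=\frac1n\sum_is_ih_iX_i,\qquad A=\rho I+\beta\nabla^2\widehat R(b)+E,\tag{13}$$
where
$$E=\frac1n\mathbf X^\top\big[\alpha H_1-\alpha^2H_1(H+P)^{-1}H_1\big]\mathbf X.$$
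We have $H+P\succeq\alpha H_1$, $H_{ii}\le a_i$ and $(p/\kappa)I\preceq P\preceq pI$. Therefore
$$0\preceq E\preceq\frac{\|a\|}{\sqrt n}I,\qquad \|P(H+P)^{-1}\|\le\kappa,\qquad \|h\|\le(1+\kappa)\|a\|.\tag{14}$$

**Step 3: Convergence of the weights.** In Steps 3 and 4 assume $\|b\|\le r_0$ for a fixed $r_0$, on which constants may depend. Put $\tilde a=a/(pL)$ and $\tilde u=u/L=K_0\tilde a$. By Lemma A.1(ii), both have norm at most $C\sqrt n$. We claim that
$$\|\tilde a-a^*\|=o_P(\sqrt n).\tag{15}$$

The facts $K_0\succeq I$, $\tilde a\ge0$ and $a_i^*(u_i^*-1)=0$ give
$$\|\tilde a-a^*\|^2\le(\tilde a-a^*)^\top(\tilde u-u^*)\le\sum_i(\tilde a_i-a_i^*)(\tilde u_i-1).$$
By (3), $\sigma(-u_i-r_0)\le a_i\le\delta e^{r_0-u_i}$. Fix $M\ge1$ and split the sum into three parts.

- If $u_i\ge L$, the term is at most $\delta e^{r_0}(u_i-L)e^{-(u_i-L)}/L^2\le C/L^2$.
- The terms with $u_i<L$ and $a_i^*>2M$ sum to at most $2e_M\sqrt n\,\|\mathbf1-\tilde u\|\le Ce_Mn$.
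- If $u_i<L$ and $a_i^*\le2M$, the term is positive only when $\tilde a_i<a_i^*$. Then $\sigma(-u_i-r_0)\le2MpL\le1/2$ for large $k$, so $e^{-u_i-r_0}\le4MpL$. Hence $L-u_i\le r_0+\log(4ML)$, and the term is at most $2M(r_0+\log(4ML))/L$.

Thus $\|\tilde a-a^*\|^2/n\le Ce_M+o(1)$ for every fixed $M$. Lemma A.3 gives (15).

**Step 4: The limit of $f$.** We first show that
$$\|h-a\|=\|P(H+P)^{-1}a\|=o_P(\sqrt n\,pL).\tag{16}$$
Write $a=a'+a''$, where $a'$ keeps the coordinates with $u_i\ge r_0$. On those coordinates $H_{ii}\ge a_i/2$. For $x=(H+P)^{-1}a'$,
$$x^\top Px=a'^\top x-x^\top Hx\le\sum_ia_i'(x_i-x_i^2/2)\le\tfrac12\mathbf1^\top a\le CnpL.$$
So $\|Px\|^2\le Cnp^2L=o(np^2L^2)$.

On the remaining coordinates $a_i\ge\sigma(-2r_0)$. For any fixed $M$ and large $k$, this implies $\tilde a_i\ge2M$, and hence
$$\tilde a_i\le2|\tilde a_i-a_i^*|+2(a_i^*-M)_+.$$
By (15) and Lemma A.3, $\|a''\|=o_P(\sqrt n\,pL)$. Together with (14), this proves (16).

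Next we replace $s_i$ by $s(z_i)$. For clean training both equal $1$. For MIR, the identity $\sigma'(t)=e^{-t}\sigma(t)^2$ shows that their log-odds differ by
$$2|\log\sigma(u_i+z_i)-\log\sigma(u_i)|\le2r_0\sigma(r_0-u_i)\le2r_0e^{2r_0}a_i.$$
The replacement therefore changes $f$ by at most $C\|h\|\|a\|/n\le C(pL)^2=o(pL)$.

Put $\pi=a^*/(n\omega)$. By (15) and (16),
$$f/\tau=\sum_i\pi_is(b^\top X_i)X_i+o_P(1).$$
The probability vector $\pi$ is independent of the $X_i$, does not depend on $m$, and satisfies $\|\pi\|^2\le\kappa/n$. A conditional variance bound and the Lipschitz continuity of $s$ now give
$$f/\tau=\mathbb E[X\,s(b_0^\top X)]+o_P(1)\tag{17}$$
whenever $\|b-b_0\|=o_P(1)$ for a deterministic $b_0$ that does not depend on $m$.

**Step 5: Clean training.** Lemma A.1 gives $\|b_{\rm c}\|\le CpL/\rho=o(1)$. So $\nabla R(b_{\rm c})=-\mu/2+o(1)$. By (14), $A/\rho=I+o(1)$. By (17), $f/\tau=\mu+o_P(1)$. Substituting into (13),
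$$\rho\dot R(b_{\rm c})/\tau=\tfrac12\|\mu\|^2+o_P(1).\tag{18}$$

**Step 6: MIR.** By (4), $\|\nabla F(b_{\rm M})\|=o_P(\chi^{-1/2})$. We show that
$$\rho\dot R(b_{\rm M})/\tau=\nu^2b_*^\top(\nu I+\nabla^2R(b_*))^{-1}v+o_P(1).\tag{19}$$

Suppose first that $\rho\to0$. Then
$$\|\nabla R(b_{\rm M})\|\le\nu\|b_{\rm M}\|+\|\nabla F(b_{\rm M})\|=O_P(\sqrt\rho).$$
By (14) and Lemma A.1, $\|f\|\le Cp(L+\rho^{-1/2})$. Since $A\succeq\rho I$, the left side of (19) is $O_P(\sqrt\rho+1/L)=o_P(1)$. The main term on the right has absolute value at most $\nu\|b_*\|\le\sqrt{2\nu\log2}$, which also tends to zero.

Suppose instead that $\rho$ is bounded away from zero. Then $b_{\rm M}$ is bounded, and
$$\|b_{\rm M}-b_*\|\le\|\nabla F(b_{\rm M})\|/\nu=o_P(1).$$
Hence $\nabla R(b_{\rm M})=-\nu b_*+o_P(1)$, and (17) gives $f/\tau=v+o_P(1)$. The function $\sigma'$ is Lipschitz, $\mathbb E\|\nabla^2\widehat R(b_*)-\nabla^2R(b_*)\|_F^2\le1/n$, and $\|E\|\le CpL$. So
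$$A/\rho=I+\nabla^2R(b_*)/\nu+o_P(1)$$
in operator norm. Substituting into (13) proves (19).

**Step 7: Conclusion.** By (18) and (19), $\rho\dot\Delta/\tau=\Lambda+o_P(1)$ uniformly in $m$. For each fixed instance, Lemma A.1(iii) shows that $\Delta(mG_0)\to\Delta_\infty$ as $m\to\infty$. Moreover $|\Lambda|\le1$, because $\nu\|b_*\|\le\|\mu\|/2$, and
$$\int_m^\infty\tau(m'G_0)\frac{dm'}{m'}=\vartheta\,\big(1+\log(1/\vartheta)\big)=(1+o(1))\tau.$$
Integrating gives $\rho(\Delta_\infty-\Delta)/\tau=\Lambda+o_P(1)$. This contradicts the choice of the sequence, so (1) holds. Part (a) follows at once.

For (b), take $C\ge e^2$, so that $\vartheta(G)\le e^{-2}$. The formula $\vartheta=\min_{u\ge\mathbf1}u^\top Pu/n$ gives $\vartheta(G')\le\vartheta(G)/(1+\zeta)$. Therefore
$$\tau(G')\le\frac{1+\zeta/2}{1+\zeta}\,\tau(G).$$
Apply (1) to both matrices, which share the same $\Delta_\infty$. Then
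$$\rho\big(\Delta(G')-\Delta(G)\big)\ge(\Lambda-\varepsilon)\tau(G)-(\Lambda+\varepsilon)\tau(G')\ge\frac{\Lambda\zeta-7\varepsilon}{2(1+\zeta)}\,\tau(G)>0.\qquad∎$$

### A.4 Proof of Theorem 3.4

**Part (a).** Strong convexity and the inequality $F(b_*)\le\log2$ give
$$\nu\|b_*\|\le\min\big\{\|\mu\|/2,\ \sqrt{2\nu\log2}\big\}.$$
Also $\Lambda\ge\|\mu\|^2/2-\nu\|b_*\|\|v\|$.

If $\nu\le\|\mu\|^4/24$, then $\nu\|b_*\|\le\|\mu\|^2/4$ and $\|v\|\le1$. So $\Lambda\ge\|\mu\|^2/4$.

If $\rho\ge\delta/4$, use that $s(0)=\alpha/\delta$ and that $s$ is $1/4$-Lipschitz. Then
$$\|v\|\le\frac\alpha\delta\|\mu\|+\frac{\|b_*\|}4\le\Big(\frac\alpha\delta+\frac\beta{8\rho}\Big)\|\mu\|\le\Big(1-\frac\beta{2\delta}\Big)\|\mu\|.$$
So $\Lambda\ge\beta\|\mu\|^2/(4\delta)$.

If $\alpha=\beta$, then $s(z)=\sigma(-z)$, and hence $v=-\nabla R(b_*)=\nu b_*$. So $\Lambda\ge\|\mu\|^2/4$.

**Part (b).** Replacing $(X,\nu)$ by $(X/B,\nu/B^2)$ divides $\Lambda$ by $B^2$. We may therefore ignore the norm constraint.

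Fix $\theta\in\mathbb R$ and a large integer $M$. Give $X=(X^{(1)},X^{(2)})$ the following law.

| Point | $(1,1)$ | $(M,M^2w_+)$ | $(-M,M^2w_-)$ | $(0,\theta/M)$ |
|---|---|---|---|---|
| Mass | $M^{-1}$ | $M^{-3}$ | $M^{-3}$ | $\pi_0=1-M^{-1}-2M^{-3}$ |

Choose $w_\pm$ to solve
$$1+w_++w_-+\pi_0\theta=0,\qquad \sigma(-1)+\sigma(-M)w_++\sigma(M)w_-+\pi_0\theta/2=0.$$
These equations say that $\mathbb EX^{(2)}=0$ and $\mathbb E[X^{(2)}\sigma(-X^{(1)})]=0$. As $M\to\infty$, the solution stays bounded and $w_-\to-\sigma(-1)-\theta/2$.

Set $\nu=\mathbb E[X^{(1)}\sigma(-X^{(1)})]$. Then $M\nu\to\sigma(-1)$, so $\nu>0$ for large $M$. The vector $\mathbf e_1=(1,0)^\top$ satisfies $\nabla F(\mathbf e_1)=0$, so $b_*=\mathbf e_1$. Direct evaluation gives $M\mu=\mathbf e_1$ and
$$M\nabla^2R(\mathbf e_1)\to\sigma'(1)\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad Mv\to v_\infty=\begin{pmatrix}s(1)\\ s(1)-\sigma(-1)+(\alpha/\delta-\frac12)\theta\end{pmatrix}.$$
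The two distant points contribute only $O(M^2e^{-M})$ to the scaled Hessian. It follows that
$$M^2\Lambda\to\frac12-\sigma(-1)\,y^\top v_\infty,\qquad y=\mathbf e_1-\frac{\sigma'(1)}{\sigma(-1)+2\sigma'(1)}\begin{pmatrix}1\\1\end{pmatrix}.$$
The second coordinate of $y$ is nonzero, and $\alpha/\delta\ne1/2$ because $\alpha\ne\beta$. The limit is therefore a nonconstant affine function of $\theta$. Choose $\theta$ to make it negative, and then take $M$ large. ∎

### A.5 Proof of Theorem 3.5

Here $\mu=1/2$ and $\Sigma=1$, and all limits are as $\rho\to0$. For squared loss there is no sampling error, so (7) and (8) are exact.

**Part (a).** We have $R(b)-\min R=(\mu-b)^2/2$ and $p=\theta\rho$. By (7),
$$\mu-b_{\rm c}\to\frac\mu{1+\theta},\qquad \mu-b_{\rm M}\to\frac{\alpha\mu}{\alpha+\delta}.$$
The first limit is smaller exactly when $\theta>\delta/\alpha$.

**Part (b).** Now $p=\theta\rho^{2/3}$. By (8) with $Q=I$, the derivative of the gain with respect to $-p$ converges to
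$$\mu^2\Big(\frac1{\theta^3}-\frac{\alpha^2\beta^2}{\delta^2\eta^3}\Big).$$
This is negative for the stated $\theta$.

**Part (c).** For fixed $\theta>0$, choose $p<1/e$ with $pL=\theta\rho$. The corresponding capacity is decreasing in $\theta$ and satisfies $m\sim\rho_w\log(1/\rho)/(\theta\rho)$.

By Lemma A.1, $b_{\rm c}$ stays bounded. The equations $pu_i=\sigma(-u_i-z_i)$ then imply $u_i/L\to1$. Since $\rho b_{\rm c}=n^{-1}\sum_ipu_iX_i$, we obtain $b_{\rm c}\to\theta/2$.

For MIR we have $\widehat F=F$. Lemma A.1(iii) and (5) give
$$R(b_{\rm M})\le F(b_*)+\frac{Cp^2(L^2+1/\rho)}\rho=F(b_*)+C\theta^2(\rho+L^{-2}).$$
The unique minimizer of $R$ is $\log3$, and $F(b_*)\to R(\log3)$. Hence $R(b_{\rm M})\to R(\log3)$.

Let $m_1$ correspond to $\theta=4$. Then $\Delta(m_1I)\to R(2)-R(\log3)>0$.

Finally, $b_{\rm c}\to1$ at $\theta=2$ and $b_{\rm c}\to3/2$ at $\theta=3$. Since $1<\log3<3/2$, continuity gives, for all small $\rho$, some $\theta\in(2,3)$ with $b_{\rm c}=\log3$. At the corresponding capacity $m_2>m_1$, clean training minimizes $R$, so $\Delta(m_2I)\le0$. ∎
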